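# Agnostic Learning of Halfspaces with Queries under Unknown Log-Concave Marginals: Algorithm and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Membership queries reduce the cost of learning halfspaces in $\mathbb R^d$ to error $\mathrm{opt}+\varepsilon$ from $d^{\tilde O(1/\varepsilon^2)}$ to $\mathrm{poly}(d)\,2^{\mathrm{poly}(1/\varepsilon)}$. This speed-up was proved for the Gaussian marginal, whereas learners from random examples handle log-concave marginals that they do not know. We determine what queries achieve when the marginal is an unknown log-concave distribution of bounded condition number. We give an algorithm with running time $d^{O(\varepsilon^{-2/3})}2^{\tilde O(1/\varepsilon^2)}$. We prove that the exponent $\varepsilon^{-2/3}$ is optimal in a model that contains statistical queries, membership queries and our algorithm. If the log-density has bounded derivatives of orders $2$ to $s$, the optimal exponent is $\Theta(\varepsilon^{-2/(s+1)})$. Finally, no algorithm of any kind runs in time $f(\varepsilon)\,\mathrm{poly}(d)$ unless learning sparse parities with noise is fixed-parameter tractable. Both lower bounds hold for isotropic marginals with condition number arbitrarily close to $1$.

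## 1 Introduction

In agnostic learning, points $X\in\mathbb R^d$ are drawn from a marginal $\mu$ and labelled by an arbitrary function $y:\mathbb R^d\to\{\pm1\}$. The learner must return a classifier $h$ with $\mathbb P(h(X)\ne y(X))\le\mathrm{opt}+\varepsilon$, where $\mathrm{opt}$ is the least error of a halfspace. Polynomial regression does this under every log-concave marginal, without being told which one [1]. For strongly log-concave marginals of bounded condition number it takes time $d^{\tilde O(1/\varepsilon^2)}$ [2]. Statistical query algorithms need $d^{\Omega(1/\varepsilon^2)}$ even for the Gaussian [3], and related lower bounds follow from lattice assumptions [4]. Faster algorithms exist if a multiple of $\mathrm{opt}$ is acceptable [5]. Another remedy is to allow *membership queries*, that is, evaluations of $y$ at chosen points. These do not help when the marginal is unrestricted [6], and whether they help for halfspaces under a fixed marginal was asked in [6, 7]. Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [8] showed that they do: under the Gaussian, time $\mathrm{poly}(d)\,2^{\mathrm{poly}(1/\varepsilon)}$ suffices.

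The algorithm of [8] queries correlated pairs of points that both have law $\mu$, and it uses its knowledge of $\mu$ to produce them. This leaves open whether the speed-up survives in the usual log-concave setting, where $\mu$ is seen only through samples. We settle the question for densities $e^{-V}$ with $\kappa^{-1}I\preceq\nabla^2V\preceq\kappa I$, for every constant $\kappa>1$. Queries lower the exponent of $d$, but they cannot make it independent of $\varepsilon$.

| Access | Marginal | Exponent of $d$ |
|---|---|---|
| examples | unknown, or Gaussian | $\tilde\Theta(\varepsilon^{-2})$ [2, 3] |
| examples and queries | Gaussian | $O(1)$ [8] |
| examples and queries | unknown | $\Theta(\varepsilon^{-2/3})$ (Theorems 1, 2) |
| examples and queries | unknown, derivatives of $V$ of orders $2,\dots,s$ bounded | $\Theta(\varepsilon^{-2/(s+1)})$ (Theorems 1, 2) |

The lower bounds in the table are for statistical algorithms, with $\varepsilon$ fixed and $d\to\infty$. For unrestricted algorithms we prove the weaker exponent $\Omega(\log(1/\varepsilon))$, assuming the hardness of sparse noisy parity (Theorem 3).

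Our algorithm averages outer products of difference quotients over sample points, as in the gradient outer product estimator of [9]. This operator was applied to query learning in [8], and reshaping the smoothing window from its eigenvectors goes back to [10]. The outer loop is a form of agnostic boosting [11]. Two observations drive the analysis. First, a sample from an unknown $\mu$ stays typical under noise of size $D^{-1/4}$ per coordinate in a $D$-dimensional subspace, which is enough to reduce the dimension from $D$ to about $\sqrt D$. Second, along a discarded direction, frequencies above $\Omega$ correlate with the label only through the density, and they contribute $O(\Omega^{-s-1})$.

The lower bounds combine hidden-direction distributions [12] with a label function that is independent of the hidden direction. Lange and Qiao [13] filter examples against a random label function to limit queries in testable learning, and they also study statistical algorithms with membership queries. Here the filtered marginal has to be smooth and log-concave, and this constraint determines the exponent.

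## 2 Nested Gradient Outer Products

Fix $\alpha\in(0,1/2]$ and a Borel function $r:\mathbb R^d\to[-1,1]$ that we can evaluate. We construct subspaces $\mathbb R^d=H_0\supseteq H_1\supseteq\dots\supseteq H_L$, where $L=\lceil2\log_2(1/\alpha)\rceil$. Let $H_i$ have dimension $D_i$ and orthogonal projector $P_i$. If $D_i=0$, put $H_{i+1}=H_i$. Otherwise let $\xi\sim N(0,P_i)$ and define
$$\sigma_i=\alpha D_i^{-1/4},\qquad r_i(x)=\mathbb E_\xi\, r(x+\sigma_i\xi).$$
The function $r_i$ is smooth along $H_i$. Its gradient along $H_i$ and the expected outer product of that gradient are
$$J_i(x)=\mathbb E_\xi\Big[\frac{r(x+\sigma_i\xi)-r(x-\sigma_i\xi)}{2\sigma_i}\,\xi\Big],\qquad M_i=\mathbb E\big[J_i(X)J_i(X)^\top\big].$$

### 2.1 Matrix Estimate

If $\xi'$ is an independent copy of $\xi$, then $\sigma_i^{-2}r(X+\sigma_i\xi)\,r(X+\sigma_i\xi')\,\xi\xi'^\top$ has mean $M_i$. Its mean squared Frobenius norm is at most $d^3/\alpha^4$. By averaging and symmetrizing we obtain a symmetric operator $\hat M_i$ on $H_i$ with
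$$\|\hat M_i-M_i\|_F\le\alpha^2/4. \tag{1}$$
We let $H_{i+1}$ be the span of the eigenvectors of $\hat M_i$ with eigenvalue above $\alpha^2/2$.

### 2.2 The Learner

The *bands* $B_i=H_i\cap H_{i+1}^\perp$ for $i<L$ and $B_L=H_L$ form an orthogonal decomposition of $\mathbb R^d$. Choose orthonormal coordinates in each band, and put
$$\Omega_0=\dots=\Omega_{L-1}=\Omega=\alpha^{-1/(s+1)},\qquad \Omega_L=1/\alpha,$$
$$a_i=\Omega_0+\dots+\Omega_i,\qquad m_i=\big\lceil(3+2\kappa)a_i^2/\ln2\big\rceil .$$
A monomial is *admissible* if, for every $i$, its degree in the coordinates of $B_i$ is less than $m_i$.

Let $\alpha=c_0\varepsilon$ for a small constant $c_0\le1/8$. Let $N$ be the number defined in Lemma 5, and let $\beta=N^{-5}$. Write $\mathrm{clip}$ for projection onto $[-1,1]$. Starting from $q=0$, the learner repeats the following steps.

1. Set $r=(y-q)/2$ and construct the bands for $r$.
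2. List $-\mathrm{sign}(q)$ and the functions $\pm\mathrm{clip}(\phi/N^3)$ for all admissible monomials $\phi$. Estimate $\mathbb E[r\varphi]$ within $\beta/4$ for each $\varphi$ on the list.
3. If the estimate for some $\varphi$ is at least $3\beta/4$, replace $q$ by $\mathrm{clip}(q+\beta\varphi)$. Otherwise output $\mathrm{sign}(q)$.

## 3 Notation and Setup

We write $|\cdot|$ for the Euclidean norm, $\partial_e$ for the derivative in direction $e$, and $\gamma$ for the standard Gaussian measure or density. Unmarked expectations are over $X\sim\mu$ and any auxiliary randomness. A halfspace is a function $f(x)=\mathrm{sign}(w\cdot x-\theta)$ with $|w|=1$, and $\mathrm{sign}(0)=1$. All functions are Borel. Constants $c,C$ depend only on $s$ and $\kappa$ unless stated otherwise.

A *learner* knows $s,\kappa,\varepsilon$, draws independent points from $\mu$, and evaluates $y$ anywhere. With probability at least $2/3$ it must output a classifier with error at most $\mathrm{opt}+\varepsilon$. The classifier must be computable without oracles, within the learner's time bound. Time counts operations on real numbers, including Gaussian sampling.

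A *statistical learner with budget $Q$* receives no samples and has unlimited computation. It makes at most $Q$ adaptive requests. A request is a measurable function $\varphi(x;y)\in[-1,1]$, which may depend on the **entire** label function $y$. The answer is any number within $1/Q$ of $\mathbb E\,\varphi(X;y)$. Ordinary statistical queries, membership queries, and averages of query procedures started at a random sample point are all special cases.

### 3.1 Assumptions

Fix an integer $s\ge2$ and a number $\kappa>1$. The class $\mathcal D_d(s,\kappa)$ consists of the densities $p=e^{-V}$, $V\in C^s(\mathbb R^d)$, with the following properties.

- **Conditioning:** $\kappa^{-1}I\preceq\nabla^2V\preceq\kappa I$.
- **Higher derivatives:** $|\partial_e^jV|\le\kappa$ for all unit vectors $e$ and $3\le j\le s$. This is vacuous for $s=2$.
- **Location:** $|\mathbb EX|\le1$. A learner can arrange this by subtracting an empirical mean.

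Such a density has Gaussian decay, and $\nabla V$ grows at most linearly. Hence no boundary terms arise when we integrate by parts.

We use one standard inequality [15]. If $\nabla^2V\succeq\kappa^{-1}I$ and $\varphi$ is $\ell$-Lipschitz, then for all real $t$,
$$\mathbb E\,e^{t(\varphi-\mathbb E\varphi)}\le e^{\kappa\ell^2t^2/2}. \tag{2}$$

**Lemma 1.** *Let $p\in\mathcal D_d(s,\kappa)$, let $e,w$ be unit vectors, and put $W=(1+(\partial_eV)^2)^{s/2}$.*

*(a) $\mathbb E\exp(t|e\cdot X|)\le2\exp(t+\kappa t^2/2)$ for $t\ge0$.*

*(b) $\mathbb EW^2\le C$, and $|\partial_e^jp|\le CWp$ for $0\le j\le s$.*

*(c) $\mathbb E\,\psi(w\cdot X)\le\mathbb E[W\psi(w\cdot X)]\le C\int_{\mathbb R}\psi$ for every integrable $\psi\ge0$.*

*Proof.* Part (a) follows from (2).

For (b), integrate the inequality $e^{-V(x-te)}\ge p(x)\exp(t\,\partial_eV(x)-\kappa t^2/2)$. This gives $\mathbb E\exp(t\,\partial_eV)\le\exp(\kappa t^2/2)$ for all real $t$, which bounds every moment of $\partial_eV$. The ratio $\partial_e^jp/p$ is a polynomial of degree at most $j$ in $\partial_eV,\dots,\partial_e^jV$, and all but the first of these are bounded.

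For (c), note that $W\ge1$ and $|\partial_wW|\le s\kappa W$. Integrating by parts against the antiderivative of $\psi$ gives
$$\mathbb E[W\psi(w\cdot X)]\le\Big(\int\psi\Big)\int|\partial_w(Wp)|\le\Big(\int\psi\Big)\,\mathbb E\big[W(s\kappa+|\partial_wV|)\big]\le C\int\psi.\qquad\square$$

## 4 Correctness and Running Time of the Learner

> **Main Result**
>
> **Theorem 1.** *For every $\mu\in\mathcal D_d(s,\kappa)$, every label function and every $\varepsilon\in(0,1/2]$, the learner of Section 2.2 has error at most $\mathrm{opt}+\varepsilon$ with probability at least $2/3$. Its running time, including samples and queries, is at most*
> $$d^{\,C\varepsilon^{-2/(s+1)}}\,(1/\varepsilon)^{C/\varepsilon^2}.$$
> *It can also be run as a statistical learner with this budget.*

*Proof.* By Chebyshev's inequality, $\mathrm{poly}(N)$ fresh samples and queries make all estimates in the first $\beta^{-2}+1$ rounds accurate with probability at least $2/3$. We stop the learner after that many rounds and work on this event.

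Consider one round, and suppose that a halfspace $f$ has $\mathbb E[rf]\ge\varepsilon/2$. Section 4.3 defines a band-limited version $f_\lambda$ of $f$, and Section 4.4 defines a polynomial $\tilde f$. Decompose
$$\mathbb E[rf]=\mathbb E[r(f-f_\lambda)]+\mathbb E[r(f_\lambda-\tilde f)]+\mathbb E[r\tilde f].$$
By Lemmas 4 and 5, the first two terms total at most $C\alpha$, which is at most $\varepsilon/4$ if $c_0$ is small. By Lemma 5 again, some admissible monomial $\phi$ has $|\mathbb E[r\phi]|\ge\varepsilon/(4N)\ge2N^{-2}$. Truncating $\phi$ at $\pm N^3$ changes this correlation by at most $\mathbb E\phi^2/N^3\le N^{-2}$. So some listed $\varphi$ has $\mathbb E[r\varphi]\ge\beta$, and the learner does not stop in this round.

An update uses a function $\varphi$ with $\mathbb E[r\varphi]\ge\beta/2$. Clipping does not increase the distance to $y$, so $\mathbb E(y-q)^2$ falls by at least $4\beta\,\mathbb E[r\varphi]-\beta^2\ge\beta^2$. It starts at $1$, so there are at most $\beta^{-2}$ updates.

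At termination, $\mathbb E[rf]<\varepsilon/2$ for every halfspace $f$, and $-\mathbb E[r\,\mathrm{sign}(q)]<\beta\le\varepsilon/2$. Therefore
$$\mathbb E[yf]=\mathbb E[qf]+2\mathbb E[rf]\le\mathbb E|q|+\varepsilon=\mathbb E[y\,\mathrm{sign}(q)]-2\mathbb E[r\,\mathrm{sign}(q)]+\varepsilon\le\mathbb E[y\,\mathrm{sign}(q)]+2\varepsilon .$$
A classifier $h$ has error $(1-\mathbb E[yh])/2$, so the error bound follows.

The function $q$ is evaluated by replaying its updates, which needs no queries. Each round therefore takes time $\mathrm{poly}(N)$. The entries of $\sigma_i^2M_i$ and the numbers $\mathbb E[r\varphi]$ are valid statistical requests, and tolerance $1/\mathrm{poly}(N)$ suffices for all of them. $\square$

### 4.1 Bounding $\|p_\sigma-p\|_1$

We first measure how far a sample point can be moved without knowledge of $\mu$.

**Lemma 2.** *Let $P$ be an orthogonal projector of rank $D$, let $\xi\sim N(0,P)$, and let $p_\sigma$ be the density of $X+\sigma\xi$. Then $\|p_\sigma-p\|_1\le\kappa\sigma^2\sqrt D$.*

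*Proof.* Put $\Delta_P=\mathrm{tr}(P\nabla^2)$. Since convolution is an $L^1$ contraction, the heat equation gives $\|p_\sigma-p\|_1\le\frac{\sigma^2}2\|\Delta_Pp\|_1$.

For a vector field $b$ with Jacobian $\nabla b$, let $\delta b=b\cdot\nabla V-\mathrm{div}\,b$. Integration by parts gives $\mathbb E[\varphi\,\delta b]=\mathbb E[b\cdot\nabla\varphi]$, and in particular $\mathbb E\,\delta b=0$. If $b$ is smooth with bounded first and second derivatives, differentiation gives
$$b\cdot\nabla(\delta b)=b^\top\nabla^2V\,b+\mathrm{tr}\big((\nabla b)^2\big)+\delta\big((\nabla b)b\big).$$
Taking expectations,
$$\mathbb E(\delta b)^2=\mathbb E[b^\top\nabla^2V\,b]+\mathbb E\,\mathrm{tr}\big((\nabla b)^2\big).$$
By mollification and dominated convergence, this holds for every $C^1$ field with bounded Jacobian.

Take $b=P\nabla V$. Then $\Delta_Pp=p\,\delta b$. Also $\mathbb E|b|^2=\mathbb E\,\mathrm{div}\,b\le\kappa D$ and $\mathrm{tr}((\nabla b)^2)=\|P\nabla^2VP\|_F^2\le\kappa^2D$. Hence $\|\Delta_Pp\|_1=\mathbb E|\delta b|\le\kappa\sqrt{2D}$. $\square$

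### 4.2 Bounding $D_i$

**Lemma 3.** *Assume (1). Then $D_i\le\bar D_i:=16\alpha^{-8}d^{\,2^{-i}}$ for all $i$. If $i<L$ and $e\in B_i$ is a unit vector, then $\mathbb E(\partial_er_i(X))^2\le\alpha^2$.*

*Proof.* Every unit vector $e$ satisfies $|e\cdot J_i|\le\mathbb E|e\cdot\xi|/\sigma_i\le1/\sigma_i$. So $|J_i|\le1/\sigma_i$ and $\mathrm{tr}\,M_i\le\sqrt{D_i}/\alpha^2$.

By (1), $e^\top M_ie\ge\alpha^2/4$ for unit vectors $e\in H_{i+1}$. Thus $D_{i+1}\le4\alpha^{-4}\sqrt{D_i}$, and the first claim follows by induction. For a unit vector $e\in B_i$, we have $\mathbb E(\partial_er_i)^2=e^\top M_ie\le\alpha^2/2+\alpha^2/4$. $\square$

### 4.3 Bounding $\mathbb E[r(f-f_\lambda)]$

Fix a real, even Schwartz function $K$ whose Fourier transform equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Put $F=\mathrm{sign}*K$. Since $F'=2K$, Fourier inversion gives
$$\sup_{j\ge0}\|F^{(j)}\|_\infty\le C. \tag{3}$$

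The remainder $R_0=\mathrm{sign}-F$ has bounded variation and decays faster than any power. Its Fourier transform $2(1-\hat K(\tau))/(\mathrm i\tau)$ vanishes near $0$. By induction, each antiderivative $R_{j+1}(t)=\int_{-\infty}^tR_j$ is bounded, decays faster than any power, and has a Fourier transform that vanishes near $0$.

Given $f=\mathrm{sign}(w\cdot x-\theta)$, write $w=v_0+\dots+v_L$ with $v_i\in B_i$. Let $\lambda$ be the largest number such that $\lambda\le1/\alpha$ and $\lambda|v_i|\le\Omega$ for all $i<L$. Define
$$f_\lambda(x)=F\big(\lambda(w\cdot x-\theta)\big).$$

**Lemma 4.** $|\mathbb E[r(f-f_\lambda)]|\le C\alpha$.

*Proof.* Put $\rho_j(x)=\Omega^{-j}R_j(\lambda(w\cdot x-\theta))$, so that $\rho_0=f-f_\lambda$. Lemma 1(c) gives $\mathbb E|\rho_0|\le C/\lambda$, which settles the case $\lambda=1/\alpha$.

Otherwise $\lambda|v_i|=\Omega$ for some $i<L$. Let $e=v_i/|v_i|$. Then $\lambda\,(w\cdot e)=\Omega$. In particular $\lambda\ge\Omega$, and $\partial_e\rho_{j+1}=\rho_j$ almost everywhere.

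We first replace $r$ by $r_i$. Let $X'=X+\sigma_i\xi$ with $\xi\sim N(0,P_i)$, so that $\mathbb E[r_i\rho_0]=\mathbb E[r(X')\rho_0(X)]$. Then
$$\big|\mathbb E[r\rho_0]-\mathbb E[r_i\rho_0]\big|\le\big|\mathbb E(r\rho_0)(X)-\mathbb E(r\rho_0)(X')\big|+\mathbb E|\rho_0(X')-\rho_0(X)|.$$
The first term is at most $C\alpha^2$ by Lemma 2. For the second, bounded variation gives $\int|R_0(\lambda(t+b))-R_0(\lambda t)|\,dt\le C|b|$ for every real $b$. Applying Lemma 1(c) conditionally on $\xi$ bounds the second term by $C\sigma_i\,\mathbb E|w\cdot\xi|\le C\alpha$.

Now let $I_j=\int r_i\,(\partial_e^jp)\,\rho_j\,dx$, so that $I_0=\mathbb E[r_i\rho_0]$. For $j<s$, integration by parts on lines parallel to $e$ gives
$$I_j=-I_{j+1}-\int(\partial_er_i)(\partial_e^jp)\,\rho_{j+1}\,dx .$$
By Cauchy–Schwarz and Lemmas 1(b) and 3, the last integral is at most $C\alpha$ in absolute value. Finally, Lemma 1(b) and (c) give
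$$|I_s|\le C\,\Omega^{-s}\,\mathbb E\big[W\,|R_s(\lambda(w\cdot X-\theta))|\big]\le C\,\Omega^{-s}\lambda^{-1}\le C\,\Omega^{-s-1}=C\alpha .$$
Hence $|I_0|\le C\alpha$. $\square$

### 4.4 Bounding $\mathbb E|f_\lambda-\tilde f|$

**Lemma 5.** *Let $N=\alpha^{-C/\alpha^2}d^{\,C\Omega^2}$ for a large constant $C$, so that in particular $N\ge d/\alpha$. There are at most $N$ admissible monomials, and each has second moment at most $N$. Some linear combination $\tilde f$ of them, with coefficients of $\ell_1$ norm at most $N$, satisfies $\mathbb E|f_\lambda-\tilde f|\le C\alpha$.*

*Proof.* Let $\Phi(t_0,\dots,t_L)=F(t_0+\dots+t_L-\lambda\theta)$. By (3), all its partial derivatives are bounded by $C$. Let $\mathcal T_i$ take the Taylor polynomial in $t_i$ at $0$ of degree $m_i-1$. Define $\tilde f$ by substituting $t_i=\lambda v_i\cdot x$ in $\mathcal T_0\cdots\mathcal T_L\Phi$. We have
$$\Phi-\mathcal T_0\cdots\mathcal T_L\Phi=\sum_{i=0}^L\mathcal T_0\cdots\mathcal T_{i-1}(I-\mathcal T_i)\Phi .$$
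By Taylor's theorem, the $i$-th term is bounded in absolute value by
$$C\exp\Big(\sum_{j<i}|t_j|\Big)\frac{|t_i|^{m_i}}{m_i!}\le C\,2^{-m_i}\exp\Big(2\sum_{j\le i}|t_j|\Big).$$
Here $|t_j|\le\Omega_j|e_j\cdot x|$ for some unit vectors $e_j$. Jensen's inequality with weights $\Omega_j/a_i$, followed by Lemma 1(a), bounds the expectation by
$$C\,2^{-m_i}\exp(2a_i+2\kappa a_i^2)\le C\exp(-a_i^2).$$
Since $a_i\ge(i+1)\Omega$, the sum over $i$ is at most $C\exp(-\Omega^2)\le C\Omega^{-s-1}=C\alpha$.

It remains to count. We have $m_i\le C(i+1)^2\Omega^2$ for $i<L$, while $m_L\le C(L^2\Omega^2+\alpha^{-2})$ and $2^{-L}\le\alpha^2$. Using $\Omega^2\le\alpha^{-2/3}$, we obtain
$$\sum_im_i2^{-i}\le C\Omega^2,\qquad \bar m:=\sum_im_i\le C\alpha^{-2}.$$
By Lemma 3, the number of admissible monomials is at most
$$N_0=\prod_i\bar D_i^{\,m_i}\le(16\alpha^{-8})^{\bar m}\,d^{\,C\Omega^2}.$$
The coefficients of the linear form $t_i$ have $\ell_1$ norm at most $\Omega_i\bar D_i^{1/2}$. So those of $\tilde f$ have $\ell_1$ norm at most
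$$C\prod_i\sum_{k<m_i}\frac{(\Omega_i\bar D_i^{1/2})^k}{k!}\le C\exp(a_L)\,N_0 .$$
By Hölder's inequality and Lemma 1(a), each admissible monomial has second moment at most $(C\bar m)^{\bar m}$. All three quantities are at most $N$. $\square$

## 5 Lower Bound for Statistical Learners

In our hard instances the label depends on one group of coordinates, and a good halfspace depends on another. Only the marginal connects them.

Fix an integer $m\ge2$, and put $\omega=4\sqrt m$ and $n=\lfloor d/(m+1)\rfloor$. Write $x=(u,z)$, where $u=(u^1,\dots,u^m)\in(\mathbb R^n)^m$ and $z\in\mathbb R^{d-mn}$. All limits are taken as $d\to\infty$ with $m$ fixed.

### 5.1 The Label Function

Let $T\in(\mathbb R^n)^{\otimes m}$ have independent standard Gaussian entries. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,3]$ and $0$ on $[4,\infty)$. Define
$$G(u)=n^{-m/2}\langle T,u^1\otimes\dots\otimes u^m\rangle,\qquad y(x)=\mathrm{sign}(\sin G(u)),$$
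$$\Xi(u)=\frac{|u|^2}{mn}+\frac{|\nabla G(u)|^2}m,\qquad\Psi(u)=\chi(\Xi(u))\sin G(u).$$
Note that $y\Psi=|\Psi|$.

**Lemma 6.**

*(a) If $U\sim\gamma$ is independent of $T$, then $\mathbb P(\Xi(U)>3)$ is exponentially small in $n$.*

*(b) With probability $1-o(1)$ over $T$, we have $\mathbb E_\gamma|\Psi|\ge2/5$, and $|\partial_e^j\Psi|\le\omega^j$ everywhere for all unit vectors $e$ and $0\le j\le s$.*

*(c) Let $\mathcal H$ be a family of functions $\mathbb R^d\to[-1,1]$ that does not depend on $T$, with $\log|\mathcal H|=o(n^m)$. Then $\max_{h\in\mathcal H}|\mathbb E_\gamma[hy]|\to0$ in probability.*

*Proof.* (a) Each $|U^l|^2$ has law $\chi^2_n$. Given $U$, the vector $\nabla_{u^l}G(U)$ is a centered Gaussian with covariance $n^{-1}\prod_{l'\ne l}(|U^{l'}|^2/n)\,I_n$. Chi-squared tail bounds show that $\Xi(U)$ concentrates at $2$ with exponentially small failure probability. The same conditioning shows that $G(U)$ converges in law to $Z\sim N(0,1)$.

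(b) Take a $1/(2m)$-net of the unit sphere in each factor. A union bound shows that, with probability $1-o(1)$, the form $T$ is $O_m(\sqrt n)$ on all $m$-tuples of unit vectors.

On the set $\{\Xi\le4\}$ we have $|u|\le2\sqrt{mn}$. By multilinearity, every mixed derivative of $G$ of order $j\ge1$ in unit directions is $O_m(n^{(1-j)/2})$ there. So the derivatives of $G$ of orders $2,\dots,s+1$, and those of $\Xi$ of orders $1,\dots,s$, are uniformly $o(1)$ on this set. The chain rule gives
$$\partial_e^j\Psi=\chi(\Xi)\,\sin^{(j)}(G)\,(\partial_eG)^j+o(1),\qquad1\le j\le s.$$
Also $|\nabla G|\le2\sqrt m=\omega/2$ on this set, and $\Psi$ vanishes outside it. This proves the derivative bounds.

Next, $\mathbb E_\gamma(G_T-G_{T'})^2=n^{-m}\|T-T'\|_F^2$. Thus, if $|h|\le1$ and $\psi$ is $\ell$-Lipschitz, the map $T\mapsto\mathbb E_\gamma[h\psi(G)]$ is $\ell n^{-m/2}$-Lipschitz. By (2),
$$\mathbb P_T\Big(\big|\mathbb E_\gamma[h\psi(G)]-\mathbb E_T\mathbb E_\gamma[h\psi(G)]\big|>t\Big)\le2\exp\Big(-\frac{t^2n^m}{2\ell^2}\Big). \tag{4}$$
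Take $h=1$ and $\psi=|\sin|$. The mean tends to $\mathbb E|\sin Z|\ge\mathbb E\sin^2Z>0.43$. With (a) and Markov's inequality, this gives $\mathbb E_\gamma|\Psi|\ge2/5$ with probability $1-o(1)$.

(c) Given $t>0$, choose an odd Lipschitz function $\psi:\mathbb R\to[-1,1]$ with $\mathbb E|\mathrm{sign}(\sin Z)-\psi(Z)|<t^2$. For large $n$, Markov's inequality gives $\mathbb E_\gamma|y-\psi(G)|\le t$ with probability at least $1-t$. By the symmetry $T\mapsto-T$, each $\mathbb E_\gamma[h\psi(G)]$ has mean zero. By (4) and a union bound, all of these are at most $t$ in absolute value with probability $1-o(1)$. Since $t$ is arbitrary, the claim follows. $\square$

### 5.2 The Marginal

Call a smooth function $g(z)$ *regular* if $\mathbb E_\gamma g=0$ and $|\partial_e^jg|\le\omega^j$ for all unit vectors $e$ and $0\le j\le s$. For such a function, let $\mu_g$ have density
$$\gamma(x)\big(1+\eta\,\Psi(u)g(z)\big),\qquad\eta=c_1\omega^{-s}.$$

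**Lemma 7.** *If $c_1=c_1(s,\kappa)>0$ is small, then on the event of Lemma 6(b) we have $\mu_g\in\mathcal D_d(s,\kappa)$. Moreover, every $f=\mathrm{sign}(w\cdot z)$ satisfies $\mathbb E_{\mu_g}[yf]=\eta\,\mathbb E_\gamma|\Psi|\,\mathbb E_\gamma[gf]$.*

*Proof.* The density integrates to $1$ because $\mathbb E_\gamma g=0$. Leibniz's rule gives $|\partial_e^j(\eta\Psi g)|\le\eta(2\omega)^j\le2^sc_1$ for $0\le j\le s$. For small $c_1$, the directional derivatives of $\log(1+\eta\Psi g)$ of orders $1,\dots,s$ are therefore at most $1-1/\kappa$ in absolute value. Since $2-1/\kappa\le\kappa$, the first two assumptions of Section 3.1 hold. The mean has norm at most $\eta\le1$. The last claim follows from $\mathbb E_\gamma f=0$ and $y\Psi=|\Psi|$. $\square$

We now need a regular function that correlates with a threshold but with no polynomial of low degree.

**Lemma 8.** *There is a smooth $g_0:\mathbb R\to\mathbb R$ with $|g_0^{(j)}|\le\omega^j$ for all $j\ge0$ that is orthogonal in $L^2(\gamma)$ to all polynomials of degree at most $m$ and satisfies $\mathbb E[g_0(Z)\,\mathrm{sign}(Z)]\ge1/(4\omega)$.*

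*Proof.* Let $\ell_0,\dots,\ell_m$ be the Lagrange basis for the nodes $\omega_l=l\omega/(2m)$, $0\le l\le m$. Define
$$2g_0(t)=\sin(\omega t)-\sum_{l=0}^m\ell_l(\omega)\,e^{-(\omega^2-\omega_l^2)/2}\sin(\omega_lt).$$
The Hermite polynomials satisfy $\mathbb E[\sin(\tau Z)\mathrm{He}_j(Z)]=\mathrm{Im}(\mathrm i^j)\,\tau^je^{-\tau^2/2}$. Since $\sum_l\ell_l(\omega)\omega_l^j=\omega^j$ for $j\le m$, orthogonality follows.

We have $\sum_l|\ell_l(\omega)|\le\sum_l\frac{(2m)^m}{l!\,(m-l)!}\le(4e)^m$ and $e^{-(\omega^2-\omega_l^2)/2}\le e^{-6m}$. So the coefficients in the sum have total absolute value at most $e^{-3m}$, which gives the derivative bounds. Finally,
$$\mathbb E[\sin(\omega Z)\,\mathrm{sign}(Z)]=\sqrt{\tfrac2\pi}\;e^{-\omega^2/2}\int_0^\omega e^{t^2/2}\,dt\ge\sqrt{\tfrac2\pi}\;\frac{1-e^{-\omega^2/2}}\omega\ge\frac3{4\omega},$$
and $e^{-3m}\le1/(4\omega)$. $\square$

For a unit vector $w$, the function $g_w(z)=g_0(w\cdot z)$ is regular. The marginal $\mu_{g_w}$ has the same moments as $\gamma$ up to order $m$, so it is isotropic.

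> **Optimality of the Exponent**
>
> **Theorem 2.** *For every $s\ge2$ and $\kappa>1$ there is $c>0$ such that the following holds for $\varepsilon\le c$ and $d\ge d_0(\varepsilon,s,\kappa)$. Every statistical learner that achieves error $\mathrm{opt}+\varepsilon$ with probability $2/3$ under all isotropic marginals in $\mathcal D_d(s,\kappa)$ has budget*
> $$Q\ge d^{\,c\,\varepsilon^{-2/(s+1)}}.$$

*Proof.* Let $m$ be the largest integer with $\eta/(10\omega)\ge4\varepsilon$. Then $m=\Theta(\varepsilon^{-2/(s+1)})$. It suffices to rule out the budget $Q=\lfloor d^{m/7}\rfloor$.

Draw $T$ and an independent uniform unit vector $w$. Use the labels $y$ and the marginal $\mu=\mu_{g_w}$. By Lemmas 6–8, with probability $1-o(1)$ this marginal belongs to the class and $\mathbb E_\mu[y\,\mathrm{sign}(w\cdot z)]\ge4\varepsilon$. A successful output $h$ must then satisfy $\mathbb E_\mu[hy]\ge2\varepsilon$.

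Fix the learner's random choices. In the *reference run*, answer each request $\varphi$ with $\mathbb E_\gamma\varphi(\cdot\,;y)$, rounded to the nearest multiple of $1/Q$. This run depends on $T$ but not on $w$. Its output $h$ lies in a family of at most $(2Q+1)^Q$ functions that does not depend on $T$. By Lemma 6(c), $\mathbb E_\gamma[hy]\to0$ in probability.

Now fix $T$ and a function $\varphi$ with $|\varphi|\le1$, and put $\bar\varphi(z)=\mathbb E_{u\sim\gamma}[\varphi\Psi]$. With inner products in $L^2(\gamma)$,
$$\mathbb E_\mu\varphi-\mathbb E_\gamma\varphi=\eta\,b(w),\qquad b(w)=\langle\bar\varphi,g_w\rangle .$$
Let $w'$ be an independent copy of $w$. Two applications of Cauchy–Schwarz give
$$(\mathbb E_wb^2)^2=\big\langle\bar\varphi,\mathbb E_w[b(w)g_w]\big\rangle^2\le\mathbb E\big[b(w)b(w')\langle g_w,g_{w'}\rangle\big]\le\mathbb E_wb^2\cdot\big(\mathbb E\langle g_w,g_{w'}\rangle^2\big)^{1/2}.$$
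In terms of the normalized Hermite coefficients $\hat g_j$ of $g_0$, we have $\langle g_w,g_{w'}\rangle=\sum_{j>m}\hat g_j^2\,(w\cdot w')^j$. This is at most $|w\cdot w'|^m$ in absolute value, and $\mathbb E(w\cdot w')^{2m}=O_m(n^{-m})$. Hence $\mathbb E_wb^2=O_m(n^{-m/2})$.

Apply this to the requests of the reference run and to $\varphi=hy$. The probability that any of them has $|b(w)|>1/(2Q)$ is $O_m(Q^3n^{-m/2})=o(1)$.

Let the oracle give the reference answer whenever that answer is valid for $\mu$, and the exact value otherwise. With probability $1-o(1)$, the learner follows the reference run and its output satisfies $\mathbb E_\mu[hy]<2\varepsilon$. Averaging over the learner's random choices shows that, on some valid instance, it succeeds with probability $o(1)$. $\square$

## 6 Recovery of Sparse Parities from a Query Learner

The same instances yield a reduction that applies to all algorithms. In the $k$-sparse noisy parity problem, examples $(A,Y)$ have $A$ uniform in $\{\pm1\}^n$, $Y\in\{\pm1\}$ and $\mathbb E[Y\mid A]=(1-2\nu)\prod_{i\in S}A_i$. The task is to find the set $S$ of size $k$. For constant noise $\nu\in(0,1/2)$, this is conjectured to require time $n^{\Omega(k)}$. Klivans and Kothari [14] embedded this problem in Gaussian space to obtain lower bounds for learning from examples alone.

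> **Hardness for Unrestricted Learners**
>
> **Theorem 3.** *Fix $s\ge2$, $\kappa>1$ and $\nu\in(0,1/2)$. There is $c_2>0$ such that the following holds for all odd $k\ge3$ and $1\le a<k$. Suppose a learner achieves accuracy $\varepsilon=c_2^k$ in time $O(d^a)$ under all isotropic marginals in $\mathcal D_d(s,\kappa)$. Then $k$-sparse parities with noise $\nu$ can be recovered in time $O_k(n^{C_0a})$, where $C_0$ is an absolute constant.*

Under the conjecture, every learner therefore needs time $d^{\Omega(\log(1/\varepsilon))}$. A learner with running time $f(\varepsilon)\,\mathrm{poly}(d)$ would recover sparse parities in time $f'(k)\,\mathrm{poly}(n)$.

*Proof.* Take $m=k$ and $d=(k+1)n$, and let $Q=O(d^a)$ be the learner's time bound. We first distinguish parity examples from *null* examples, in which $Y$ is uniform and independent of $A$.

Given $(A,Y)$, draw independent variables $Z_i$ with densities $\gamma(t)(1+A_i\sin t)$. Then $Z\sim\gamma$, and given $Z$ the bits $A_i$ are independent with means $\sin Z_i$. So $g(Z)=\mathbb E[Y\mid Z]$ is zero in the null case, and in the parity case
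$$g(z)=(1-2\nu)\prod_{i\in S}\sin z_i .$$
This function is a combination of plane waves of frequency $\sqrt k\le\omega$, with coefficients of total absolute value at most $1$. It is also orthogonal to all polynomials of degree at most $2$. Hence $g$ is regular and $\mu_g$ is isotropic.

We have $\mathrm{sign}(t)=\frac2\pi\int_0^\infty\sin(\tau t)\,\frac{d\tau}\tau$ for $t\neq0$, with uniformly bounded partial integrals. Also $\mathbb E[\sin(Z_1)e^{\mathrm i\tau Z_1}]=\mathrm i\,e^{-(1+\tau^2)/2}\sinh\tau$. For odd $k$, these identities give
$$\Big|\mathbb E_\gamma\Big[g\cdot\mathrm{sign}\Big(\sum_{i\in S}z_i\Big)\Big]\Big|=(1-2\nu)\frac2\pi\int_0^\infty\big(e^{-(1+\tau^2)/2}\sinh\tau\big)^k\frac{d\tau}\tau\ge c^k$$
for some $c=c(\nu)>0$. If $c_2$ is small, Lemmas 6 and 7 show that with probability $1-o(1)$ some halfspace has correlation at least $4\varepsilon$ with $y$ under $\mu_g$.

The test draws $T$. For each example it draws $U\sim\gamma$ and keeps the point $(U,Z)$ with probability $(1+\eta\Psi(U)Y)/2$. Half of the points are kept on average, and the kept points have law $\mu_g$. The test runs the learner for at most $Q$ steps on kept points, answering queries with $y$, and obtains $h$. It then estimates $\mathbb E_{\mu_g}[hy]$ from $O(\varepsilon^{-2})$ fresh kept points, and reports "parity" if the estimate exceeds $\varepsilon$.

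In the parity case, $\mathbb E_{\mu_g}[hy]\ge2\varepsilon$ with probability at least $2/3-o(1)$. In the null case, the kept points have law $\gamma$ and are independent of $T$. Given these points and the learner's random choices, $h$ is determined by at most $Q=o(n^k)$ label bits. Lemma 6(c) then gives $\mathbb E_\gamma[hy]\to0$ in probability. For large $n$, the test therefore reports "parity" with probability at least $0.6$ in the parity case and at most $0.1$ in the null case.

The tensor $T$ need not be written down. By Lemma 6(a), replacing $\Psi(U)$ by $\sin G(U)$ changes the outcome with probability $o(1)$. The test then uses only $O(Q+\varepsilon^{-2})$ values of $G$, which is a centered Gaussian process with covariance $\prod_l(u^l\cdot u'^l/n)$. Each new value can be drawn from its conditional law given the earlier ones. The total time is $O_k(\mathrm{poly}(Q,d))$.

To recover $S$, replace $A_i$ by a fresh random bit in every example. This produces null examples if $i\in S$ and leaves the law unchanged otherwise. Running the test $O(\log n)$ times for each $i$ identifies $S$. For $n$ below a threshold depending on $k$, use exhaustive search. $\square$

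## 7 Conclusion

Under an unknown log-concave marginal of bounded condition number, membership queries lower the exponent of $d$ for agnostic halfspace learning from $\tilde\Theta(\varepsilon^{-2})$ to $O(\varepsilon^{-2/3})$, and no statistical learner does better. Further smoothness of the marginal lowers the optimal exponent to $\Theta(\varepsilon^{-2/(s+1)})$. Our lower bounds also apply to the class of all isotropic log-concave marginals, whose exact exponent we leave open.
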